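# Complexity of Troubleshooting with Dependent Pairs or Two Observations

Claude

*Autonomous unpublished manuscript*

Minimizing the expected cost of repair is known to be NP-hard when costs, actions, or faults are dependent, or when observations are available. We show that, with costs and probabilities given in the input, these problems are strongly NP-hard even if the dependence is confined to disjoint pairs, or if every observation is an error-free check of one fault. For a single fault and independent actions, we also determine how many observations hardness requires. One observation can be handled exactly by a minimum cut. Two noisy observations, one of them with many outcomes, make the problem strongly NP-hard. If both the number of observations and their numbers of outcomes are fixed, there is a fully polynomial approximation scheme.

"Workshop, good morning."

"My bicycle lamp is dead."

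"Bulb, battery, or switch. You can test the bulb, or you can just replace it."

"Which is quicker?"

"That depends on what you plan to do about the battery."

"And what should I do about the battery?"

"That depends on what you plan to do about the bulb."

## 1. INTRODUCTION

In this invented conversation each choice concerns a single part, yet the choices cannot be made separately. We show that such local choices already make troubleshooting intractable. This sharpens the four hardness theorems of Vomlelová.[1]

### 1.1. The Basic Problem

In the model of Kalagnanam and Henrion,[2] exactly one of the faults $F_j$ is present (the *single fault assumption*). Action $A_j$ costs $c_j$, always fixes $F_j$, and fixes nothing else (*independent actions*). We stop at the first success and wish to minimize the expected cost of repair (ECR).

All data are rational and all costs are positive. We specify fault probabilities by weights $w_j$ with sum $W$, so that $p(F_j)=w_j/W$. The *value* of a strategy is $V=W\cdot\mathrm{ECR}$.

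Call a pair $(c_j,w_j)$ a *job*. If job $i$ precedes job $j$, this pair contributes $c_iw_j$ to the value. Sorting by nondecreasing ratio $c_j/w_j$ minimizes all these contributions at once.[2,3] The optimal value of a set $J$ of jobs is therefore

$$\mathrm{val}(J)=\sum_j c_jw_j+\sum_{i<j}\min(c_iw_j,\,c_jw_i).\tag{1}$$

### 1.2. Restricted Extensions

We study five extensions, each separately. No action or observation may be repeated.

1. *Paired costs.* Actions are grouped into disjoint sets of size at most two. The cost of an action may depend only on whether its partner was the preceding action.
2. *Paired actions.* Every action fixes at most two faults, with certainty, and shares faults with at most one other action.
3. *Paired faults.* Several faults may be present. They are binary variables of a Bayesian network that consists of disjoint arcs. As in Ref. 1, the first successful action ends the process.
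4. *Inspections.* Every observation tells, without error, whether one particular fault is present.
5. *Few observations.* The number of observations is fixed. They may be noisy and many-valued, and they are conditionally independent given the fault.

### 1.3. Earlier Work and Results

Vomlelová[1] obtains hardness for dependent costs from the traveling repairman problem, which is hard even on weighted trees.[4] The hard instances for dependent actions[5] and observations[1] use overlapping triples of faults, and the number of observations grows with the instance. The instances for dependent faults inherit these overlaps. Lín[6] later proved inapproximability results through set-covering problems. In particular, dependent actions include min-sum set cover, whose approximation threshold is 4.[7] For the related task of identifying a fault, hardness is known for questions that have the structure of a tree.[8] In practice, observations are placed among the actions by heuristics.[9,10]

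We prove that extensions 1–4 are strongly NP-hard (Theorems 1–4). Smaller groups would mean no dependence at all, and sorting would then suffice. Extension 5 is strongly NP-hard for two observations and polynomial for one (Theorems 5 and 6). With a fixed number of outcomes it has a fully polynomial-time approximation scheme, or FPTAS (Theorem 7). To our knowledge, these cases had not been classified. Our results narrow the class of hard instances and do not raise the known inapproximability factors. Unlike the reduction for observations in Ref. 1, they use unequal costs.

The closest techniques come from scheduling. Choosing processing times in order to minimize weighted completion time plus compression cost is NP-hard.[11,12] Chen, van der Gaast, and Zhang[13] prove strong NP-hardness when each job has many modes. They represent the bins of 3-partition by cost-to-weight ratios, as we do. In our models there are only two modes, and their prices cannot be set freely. Optional inspection is also known to make Pandora's box problem NP-hard.[14] Our algorithms use the cut representation of quadratic functions,[15] Skutella's convex formulation of weighted completion time,[16] and enumeration over a few nonconvex directions, as in Vavasis.[17]

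*Strongly NP-hard* means NP-hard on instances whose numerators and denominators are polynomially bounded. In each of our reductions the optimal value is polynomially bounded and is needed only to inverse-polynomial accuracy. Thus Theorems 1–5 also exclude an FPTAS unless P = NP.

## 2. DEPENDENT COSTS

Replacing a brake pad is a little quicker if you have just cleaned that brake. Suppose all savings are of this kind, each involving its own two actions.

**THEOREM 1.** *Under the single fault assumption, with independent actions and paired costs, finding an optimal troubleshooting sequence is strongly NP-hard.*

We prepare the proof with two lemmas that will be used again. The first concerns the following problem.

> Interval selection: We are given intervals $I_j=[a_j,b_j)$, $j=1,\dots,N$, with integer ends $0<a_j<b_j$ and lengths $\ell_j=b_j-a_j$, positive integers $\lambda_j$, and an integer $\tau$. Is there an $x\in\{0,1\}^N$ with
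> $$\Phi(x)=\sum_{i<j}\ell_i\ell_j\,|I_i\cap I_j|\,x_ix_j-\sum_j\lambda_jx_j\le\tau\,?$$

**LEMMA 1.** *Interval selection is strongly NP-hard.*

*Proof.* We start from a strongly NP-complete problem.[18]

> 3-partition: We are given $n=3m$ integers $s_i$ with $B/4<s_i<B/2$ and sum $mB$. Can these items be assigned to $m$ bins so that every bin has sum $B$?

Put $D=10Bn^6$ and $e_i=Ds_i+2i$. The numbers $2,4,\dots,2m,e_1,\dots,e_n$ are distinct and smaller than $2DB$. For item $i$ and bin $k$, take the interval $I_{ik}=[2k,e_i)$. Its length $\ell_{ik}$ is even and differs from $Ds_i$ by at most $2n$. For integers $0\le t<2DB$ define

$$h_x(t)=\sum_{(i,k):\,t\in I_{ik}}\ell_{ik}x_{ik},\qquad u_x(t)=\sum_{(i,k):\,t\in I_{ik}}s_ix_{ik},$$

$$g(t)=B\,|\{k\in\{1,\dots,m\}:2k\le t\}|-\sum_{i:\,e_i\le t}s_i .$$

Both $u_x$ and $g$ vanish at $0$. The function $u_x$ jumps by $\sum_i s_ix_{ik}$ at $2k$ and by $-s_i\sum_kx_{ik}$ at $e_i$. The corresponding jumps of $g$ are $B$ and $-s_i$, and neither function has other jumps. Hence $u_x=g$ exactly when $x$ describes a solution of 3-partition.

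Let $E(x)=\sum_t(h_x(t)-Dg(t))^2$. We have $|h_x-Du_x|\le 2n\cdot nm\le n^3$ everywhere. If $u_x=g$, then $E(x)\le 2DBn^6$. Otherwise

$$E(x)\ge(D-n^3)^2\ge D^2/4>2DBn^6 .$$

Number the intervals by a single index $j$. Expanding the square gives

$$E(x)=D^2\sum_tg(t)^2+2\Phi(x),\qquad\text{where }\lambda_j=D\ell_j\sum_{t\in I_j}g(t)-\ell_j^3/2 .$$

So we take $\tau=DBn^6-\tfrac12D^2\sum_tg(t)^2$. All these numbers are polynomially bounded integers. Finally, delete the intervals with $\lambda_j\le0$. This preserves $\min\Phi$, because the quadratic coefficients are nonnegative. ■

Theorems 1–4 are all proved by reduction from interval selection, using a large integer $K$. We write "const" for a number that is computable in polynomial time and does not depend on $x$ or on the strategy. We write $O(1/K)$ for a quantity whose absolute value is at most $P/K$, where $P$ is a fixed polynomial in $N$, $\max b_j$, and $\max\lambda_j$. In each case we prove

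$$\text{optimal value}=\text{const}+\min_x\Phi(x)+O(1/K).\tag{2}$$

A polynomially large $K$ makes the error smaller than $1/3$. Since $\Phi$ is integral, Equation 2 implies strong NP-hardness.

Put $z_j=b_j-\ell_jx_j$ and

$$\mu_j=\ell_j\sum_{i\ne j}\ell_i\,|I_j\cap[0,b_i)|,\qquad \nu_j=\ell_j^2\sum_{i\ne j}\ell_i .$$

Note that $\mu_j\le\nu_j$. The indicator of $[0,z_j)$ equals $\mathbf 1_{[0,b_j)}-x_j\mathbf 1_{I_j}$, and $\min(z_i,z_j)$ is the integral of the product of two such indicators. Consequently,

$$\sum_{i<j}\ell_i\ell_j\min(z_i,z_j)=\text{const}+\Phi(x)+\sum_j(\lambda_j-\mu_j)x_j.\tag{3}$$

Let $\gamma_j$ be polynomially bounded positive integers, independent of $K$, to be chosen later. Set

$$\alpha_j=\ell_j^2/K,\qquad c_j=\gamma_j/K^2,\qquad c'_j=\ell_j(K+b_j).$$

The job set $J(x)$ consists of

- a *large* job $(c'_j,\ \ell_j+x_j\alpha_j)$ for every $j$,
- a *small* job $(c_j,\alpha_j)$ for every $j$ with $x_j=0$,
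- the *final* job $(K^4,K^2)$.

**LEMMA 2.** *If $K>\max_j\{4,b_j,\gamma_j\}$, the optimal order of $J(x)$ has the small jobs first and the final job last, and*

$$\mathrm{val}(J(x))=\text{const}+\Phi(x)+\sum_j(\lambda_j-\mu_j+\nu_j+\ell_j^3-\gamma_j)x_j+O(1/K).$$

*Proof.* The ratio of cost to weight is below $1$ for small jobs, between $K/2$ and $2K$ for large jobs, and $K^2$ for the final job. This gives the order.

We now collect the terms of Equation 1. The pair formed by small job $j$ and the final job contributes $\gamma_j(1-x_j)$. Every other term involving a small job is $O(1/K)$, and every other term involving the final job is constant. Large job $j$ by itself contributes

$$\ell_j(K+b_j)(\ell_j+x_j\ell_j^2/K)=\text{const}+\ell_j^3x_j+O(1/K).$$

For two large jobs,

$$c'_i(\ell_j+x_j\alpha_j)=\ell_i\ell_j\,(K+\ell_ix_i+\ell_jx_j+z_i)+O(1/K).$$

Taking the minimum with the symmetric expression replaces $z_i$ by $\min(z_i,z_j)$. The sum over these pairs is thus $\text{const}+\sum_j\nu_jx_j+O(1/K)$ plus the left side of Equation 3. Adding all terms proves the formula. ■

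*Proof of Theorem 1.* For every $j$, introduce faults $F_j,F'_j$ of weights $\alpha_j,\ell_j$, with actions $A_j,A'_j$. Action $A_j$ costs $c_j$. Action $A'_j$ costs $c'_j-c_j$ directly after $A_j$, and $c'_j$ otherwise. Add a fault $F_0$ of weight $K^2$ whose action $A_0$ costs $K^4$.

Given a sequence, let $x_j=1$ if $A'_j$ directly follows $A_j$, and regard these two actions as one job. The sequence is then an order of $J(x)$. If $x_j=1$, fault $F_j$ is fixed before this job ends, which lowers the value by

$$\alpha_j(c'_j-c_j)=\ell_j^3+O(1/K).$$

Hence the value of the sequence is at least $\mathrm{val}(J(x))-\sum_jx_j\alpha_j(c'_j-c_j)$. Conversely, for any $x$, the optimal order of $J(x)$ gives a sequence of at most this value, since an unplanned adjacency can only lower costs. With $\gamma_j=\lambda_j-\mu_j+\nu_j>0$, Lemma 2 yields Equation 2. ■

## 3. DEPENDENT ACTIONS, DEPENDENT FAULTS

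A tire that loses air may have a bad valve or a punctured tube. A new valve cures the first fault, and a new tube, which comes with a valve, cures both. From now on costs are fixed. We consider a device made of many separate units of this kind.

**THEOREM 2.** *Under the single fault assumption, with fixed costs and paired actions, finding an optimal troubleshooting sequence is strongly NP-hard.*

*Proof.* Keep the faults and weights from the proof of Theorem 1. Action $A_j$ costs $c_j$ and fixes $F_j$. Action $A'_j$ now costs $c'_j$ and fixes both $F_j$ and $F'_j$. Action $A_0$ is unchanged.

A sequence that guarantees repair contains $A_0$ and every $A'_j$. If $A_j$ comes after $A'_j$, it is useless and we delete it. Let $x_j=1$ if $A_j$ is then absent. Assign to each action the weight of the faults that it is the first to fix. The sequence becomes an order of $J(x)$ with the same value.

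Conversely, the optimal order of any $J(x)$ arises in this way, because its small jobs come first. The optimal value is therefore $\min_x\mathrm{val}(J(x))$, and it is attained with $A_0$ last. With $\gamma_j=\lambda_j-\mu_j+\nu_j+\ell_j^3$, Lemma 2 yields Equation 2. ■

For dependent faults we follow the conventions of Ref. 1. Each action addresses one fault variable and succeeds exactly when that variable is yes. A call service action CS always succeeds. If the variables are independent, an exchange of adjacent actions shows that sorting by cost divided by success probability is optimal.

**THEOREM 3.** *With fixed costs, one action per fault, call service, and paired faults, finding a sequence that minimizes the expected cost up to the first success is strongly NP-hard.*

*Proof.* Use the numbers from Theorem 2, with $W=K^2+\sum_j(\alpha_j+\ell_j)$. For large $K$ we have $W\le2K^2$. Introduce mutually independent pairs $(X_j,X'_j)$ that equal (yes, yes) with probability $\alpha_j/W$, (no, yes) with probability $\ell_j/W$, and (no, no) otherwise. The network has only the arcs $X_j\to X'_j$. Actions $A_j,A'_j$ address $X_j,X'_j$ at costs $c_j,c'_j$, and CS costs $K^4$.

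Every sequence ends with CS, and we may again delete $A_j$ if it follows $A'_j$. If $A'_j$ is missing, insert it just before CS. There it succeeds with conditional probability at least $\ell_j/W$. Since $K^4\ell_j/W>c'_j$, the insertion lowers the ECR. So we need consider only the sequences of Theorem 2 that end with $A_0$, with CS in place of $A_0$.

Compare the two models on such a sequence. In each model, the last step is reached with a probability that does not depend on the sequence. For any other step, let $y_j\in\{0,\alpha_j,\alpha_j+\ell_j\}$ be the weight already covered in pair $j$. This step is reached with probability $\prod_j(1-y_j/W)$ here, and with probability $1-\sum_jy_j/W$ in Theorem 2. The difference is at most $(\sum_jy_j)^2/W^2$.

The step costs at most $2K\max_j\ell_j$, and $W\ge K^2$. Its contributions to $W\cdot\mathrm{ECR}$ in the two models thus differ by $O(1/K)$. Summing over the steps, the values differ by $\text{const}+O(1/K)$, so Equation 2 carries over. ■

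## 4. OBSERVATIONS

A bulb can be tested before it is replaced. The test is cheaper than the replacement, but if it finds the fault we pay for both. With observations a strategy is a tree that branches on their outcomes, and it must repair the device with probability one. We begin with tests as simple as this one.

**THEOREM 4.** *Under the single fault assumption, with fixed costs and independent actions, finding an optimal troubleshooting strategy is strongly NP-hard even if all observations are inspections and each fault has at most one inspection.*

*Proof.* For each interval, introduce a fault $F_j$ of weight $\ell_j$. Its action $A_j$ and its inspection $O_j$ have respective costs

$$r_j=\ell_j(K+b_j),\qquad o_j=\ell_j(K+a_j)-\theta_j/K,$$

where $\theta_j=\lambda_j-\mu_j+\ell_j^2a_j$. Add a fault $F_0$ of weight $K$, with action cost $K^3$ and no inspection. For large $K$ all costs are positive, and both $r_j/\ell_j$ and $o_j/\ell_j$ are below $K^2$.

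Consider the path of a strategy on which all actions fail and all inspections answer no. Under $F_j$ we follow this path until the first of $A_j,O_j$, so one of them occurs on it. Put $x_j=1$ if the first is $O_j$. In that case the cost $r_j$ must still be paid under $F_j$. Ignoring all other steps, we obtain

$$V\ge\mathrm{val}(J'(x))+\sum_jx_j\ell_jr_j,$$

where $J'(x)$ consists of the jobs $(\ell_j(K+z_j)-x_j\theta_j/K,\ \ell_j)$ and $(K^3,K)$. For every $x$, equality is attained by sorting these jobs and repairing immediately after a positive inspection.

Up to constants and $O(1/K)$, the right side has the following terms:

- job $j$ by itself gives $-\ell_j^3x_j$;
- job $j$ paired with $(K^3,K)$ gives $-(K\ell_j^2+\theta_j)x_j$;
- the repair after inspection $j$ gives $\ell_j^2(K+b_j)x_j$;
- jobs $i<j$ give $\ell_i\ell_j\min(z_i,z_j)$.

The first three add up to $(\ell_j^2a_j-\theta_j)x_j=(\mu_j-\lambda_j)x_j$. Equation 3 now gives Equation 2. ■

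Theorem 4 uses many simple observations. At the other extreme, a device may offer only an error code and one self-test.

**THEOREM 5.** *Under the single fault assumption, with fixed costs and independent actions, finding an optimal troubleshooting strategy is strongly NP-hard with two noisy, conditionally independent observations, one binary and one with an unrestricted number of outcomes. This holds even if all faults are equally probable.*

*Proof.* We reduce from the following NP-hard problem.[18]

> Maximum cut: We are given a graph with vertices $1,\dots,n$ and $m\ge1$ edges. Find $\sigma\in\{0,1\}^n$ that maximizes the number $\mathrm{cut}(\sigma)$ of edges $\{u,v\}$ with $\sigma_u\ne\sigma_v$.

We first allow unequal weights. Put $d=140n-165$ and $\varepsilon=1/(40000\,m^2n)$. Observation $O$ costs 1 and has outcomes $0,\dots,n$. Observation $O'$ costs 2 and is binary. There are three *main* faults $G,H,Z$. Each edge $\{u,v\}$ gives two *minor* faults, $F_{uv}$ and $F_{vu}$.

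| Fault | Weight | Action cost | Outcome of $O$ | $p(O'=\text{yes})$ |
|---|---|---|---|---|
| $G$ | $n$ | 4 | uniform on $1,\dots,n$ | 1 |
| $H$ | $n$ | 20 | uniform on $1,\dots,n$ | 0 |
| $Z$ | $3n$ | 5 | 0 | 0 |
| $F_{uv}$ | $(d+15)\varepsilon$ | $70\varepsilon$ | $u,v,0$ in proportion $14:1:d$ | $3/4$ |

Call $O,O',A_G,A_H,A_Z$ the *main steps* and the other actions *minor*. The value of any strategy splits into nonnegative terms,

$$V=V_0+\varepsilon\sum_{(u,v)}\varphi_{uv}+\varepsilon^2V_2 .$$

Here $V_0$ counts main steps performed under main faults. The term $\varepsilon\varphi_{uv}$ counts $A_{uv}$ performed under main faults, together with main steps performed under $F_{uv}$. The last term counts minor actions under minor faults. It satisfies $V_2\le 2m(d+15)\cdot140m<1/\varepsilon$.

*The term $V_0$.* Each possible combination of a main fault and outcomes has integer weight, so $V_0$ is an integer. The successful repairs contribute $39n$. Call the rest the overhead.

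If the first main step is $O'$, $A_G$, $A_H$, or $A_Z$, the overhead is at least $10n$, $16n$, $80n$, or $10n$, respectively. If it is $O$, this step contributes $5n$. In a branch $O=v\ge1$, the next main step then contributes 4 if it is $A_G$ or $O'$, and at least 10 otherwise.

Hence $V_0\ge48n$. Equality holds exactly when the main steps met by main faults are as follows. First comes $O$. In branch $0$ it is followed by $A_Z$. Each branch $v\ge1$ has one of two types:

- $\sigma_v=0$: perform $A_G$, and then $A_H$ if $A_G$ fails;
- $\sigma_v=1$: observe $O'$, and then perform $A_G$ on yes and $A_H$ on no.

Call such strategies *regular*. All others have $V\ge48n+1$.

*The terms $\varphi_{uv}$.* Fix the types $\sigma$ of a regular strategy. If $A_{uv}$ precedes $O$, then $\varphi_{uv}=70\cdot5n=350n$.

Otherwise $O$ contributes $d+15$, and $A_{uv}$ must be placed in the branches $0,u,v$. In branch $0$ it goes before or after $A_Z$, and the least contribution is $\min(210n,5d)=210n$, since $n\ge2$. Now take a nonzero branch in which $F_{uv}$ has weight $y\varepsilon$. If the branch has type 0, the action goes before, between, or after the two main actions. If it has type 1, the action goes before $O'$, or else before or after the main action in each subbranch. The least contributions are, respectively,

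$$\psi_0(y)=\min(140,\ 4y+70,\ 24y),$$
$$\psi_1(y)=\min\bigl(140,\ 2y+\min(70,3y)+\min(70,5y)\bigr).$$

We have $\psi_0(14)=126$, $\psi_1(14)=140$, $\psi_0(1)=24$, and $\psi_1(1)=10$. The best placement after $O$ thus gives

$$d+15+210n+\psi_{\sigma_u}(14)+\psi_{\sigma_v}(1)=350n+14(\sigma_u-\sigma_v).$$

So the minimum of $\varphi_{uv}$ is $350n-14$ if $(\sigma_u,\sigma_v)=(0,1)$, and $350n$ otherwise. These minima are attained simultaneously: insert each minor action at its best positions, and use no main steps beyond those listed.

The resulting strategies have $V<48n+1$, so an optimal strategy is regular. Its value is

$$48n+\varepsilon\Bigl(700nm-14\max_\sigma\mathrm{cut}(\sigma)+\eta\Bigr),\qquad 0\le\eta<1,$$

which determines the size of a maximum cut.

*Equal probabilities.* Multiply all weights by $1/\varepsilon$, making them polynomially bounded integers. Replace each fault of weight $w$ and action cost $c$ by $w$ copies. Each copy has weight 1, its own action of cost $c/w$, and the original distribution of outcomes.

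For fixed outcomes of the observations, the actions of these copies are tried in some order. Their total contribution under the copies themselves is therefore $c(w+1)/2$ in every strategy, compared with $cw$ in the original instance. Let $\Delta$ be the sum of the differences $c(w-1)/2$ over the original faults.

Performing copies consecutively turns an original strategy of value $V$ into one of value $V-\Delta$. Conversely, take a strategy of value $V'$ for the new instance. Choose one copy of each fault uniformly and independently, replace its action by the original action, and skip the actions of the other copies. The contributions of observations, and of pairs of distinct original faults, are preserved in expectation. Some choice thus has value at most $V'+\Delta$. The two optimal values differ by exactly $\Delta$. ■

The number two in Theorem 5 cannot be lowered unless P = NP.

**THEOREM 6.** *Under the single fault assumption, with fixed costs, independent actions, and one observation given by an arbitrary conditional probability table, an optimal strategy can be found in polynomial time.*

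*Proof.* Let the observation $O$ cost $c_O$, and put $w_{jo}=w_j\,p(O=o\mid F_j)$. Set $y_j=0$ if $A_j$ is performed before $O$, and $y_j=1$ otherwise. A strategy that never observes has $y=0$. Given $y$, it is optimal to sort the initial actions and to sort the remaining actions separately for each outcome. By Equation 1 the value is

$$\sum_jc_jw_j+c_O\sum_jw_jy_j+\sum_{i<j}f^{ij}_{y_iy_j},$$

where, omitting the superscript,

$$f_{01}=c_iw_j,\quad f_{10}=c_jw_i,\quad f_{00}=\min(f_{01},f_{10}),\quad f_{11}=\sum_o\min(c_iw_{jo},c_jw_{io}).$$

Since $f_{11}\le f_{00}$, the number $\kappa_{ij}=f_{01}+f_{10}-f_{00}-f_{11}$ is nonnegative. Moreover,

$$f_{y_iy_j}=f_{00}+(f_{10}-f_{00})y_i+(f_{11}-f_{10})y_j+\kappa_{ij}(1-y_i)y_j .$$

Build a network with a source, a sink, and one node per action, and let $y_j=1$ mean that $j$ lies on the sink side. Add an arc $i\to j$ of capacity $\kappa_{ij}$ for each $i<j$. Represent a linear term $qy_j$ by an arc of capacity $q$ from the source to $j$ if $q\ge0$, and by an arc of capacity $-q$ from $j$ to the sink otherwise. The value equals the capacity of the cut plus a constant, so a minimum cut gives an optimal strategy. ■

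For strong NP-hardness, the many-valued observation in Theorem 5 is needed as well.

**THEOREM 7.** *Fix $k$ and $r$. Under the single fault assumption, with fixed costs, independent actions, and at most $k$ conditionally independent observations with at most $r$ outcomes each, minimizing the ECR has an FPTAS.*

*Proof.* Deleting the actions from a strategy leaves a tree of observations. The number and size of such trees are bounded by constants, so we try them all. Fix one tree, and write $u\prec v$ if $u$ is a proper ancestor of $v$. Let $t_v$ be the total cost of the observations at proper ancestors of $v$. Let $w_{jv}$ be $w_j$ times the probability, under $F_j$, of the outcomes leading to $v$.

Put $y_{jv}=1$ if $A_j$ is performed on arrival at $v$, before any further observation, and $y_{jv}=0$ otherwise. Appending missing actions at the leaves costs nothing, since they are never reached. We may therefore require

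$$y_{jv}\ge0,\qquad\sum_{v\preceq l}y_{jv}=1\quad\text{for every action }j\text{ and leaf }l.\tag{4}$$

Write $M^v_{ij}=\min(c_iw_{jv},c_jw_{iv})$. After sorting the actions at each node, the value is

$$V(y)=\sum_jc_jw_j+\sum_{j,v}t_vw_{jv}y_{jv}+\sum_v\sum_{i<j}M^v_{ij}y_{iv}y_{jv}+\sum_{u\prec v}\sum_{i\ne j}c_iw_{jv}y_{iu}y_{jv}.$$

Any real solution of Equation 4 can be rounded without increasing $V$. Indeed, draw $\xi$ uniformly from $(0,1]$ and select, on each path, the first node at which the partial sum of the $y_{jv}$ reaches $\xi$. This expresses the block $y_j=(y_{jv})_v$ as a convex combination of integral solutions. As $V$ is affine in each block, we can replace the blocks one at a time by the best of constantly many integral solutions.

It remains to minimize $V$ approximately over real solutions. Since $w_{jv}=\sum_{l\succeq v}w_{jl}$, Equation 4 gives

$$c_j\sum_vw_{jv}\Bigl(\tfrac12y_{jv}^2+\sum_{u\prec v}y_{ju}y_{jv}\Bigr)=\frac{c_j}2\sum_lw_{jl}\Bigl(\sum_{v\preceq l}y_{jv}\Bigr)^2=\frac{c_jw_j}2 .$$

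With $P_v(y)=\sum_{u\prec v}\sum_ic_iy_{iu}$, we can therefore write

$$V(y)=\frac12\sum_jc_jw_j+\frac12\sum_v\sum_{i,j}M^v_{ij}y_{iv}y_{jv}+\sum_v\bigl(t_v+P_v(y)\bigr)\sum_jw_{jv}y_{jv}.\tag{5}$$

Each matrix $M^v$ is positive semidefinite, being the Gram matrix of the functions $c_j\mathbf 1_{[0,\,w_{jv}/c_j)}$.

Given an accuracy $0<\delta\le1$, enumerate bounds $\pi_v$, each either $0$ or of the form $(1+\delta)^h\min_jc_j$ with an integer $h\ge0$, up to $(1+\delta)\sum_jc_j$. The number of choices is polynomial in the input length and $1/\delta$. For each choice, replace $P_v(y)$ by $\pi_v$ in Equation 5 and minimize subject to Equation 4 and $P_v(y)\le\pi_v$. This is a convex quadratic program with rational data and linear constraints, which can be solved exactly in polynomial time.[19]

On its feasible set, the new objective is at least $V(y)$. For an optimal strategy $y^*$ and its tree, some choice satisfies $P_v(y^*)\le\pi_v\le(1+\delta)P_v(y^*)$ for all $v$. All terms of Equation 5 are nonnegative, so that program has optimum at most $(1+\delta)V(y^*)$. Rounding the best solution found completes the proof. ■

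## 5. CONCLUSIONS

Hardness in troubleshooting does not require an intricate pattern of dependence. Disjoint pairs suffice for costs, actions, and faults, and inspections of single faults suffice for observations. In these reductions the separate units interact only by delaying one another.

For a single fault and independent actions, exact optimization becomes hard at the second observation, provided observations may be noisy and many-valued. We have not settled the exact complexity for two binary observations, where Theorem 7 gives an FPTAS. Nor have we determined whether the paired models have polynomial-time approximation schemes.
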